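# WAVELET NONPARAMETRIC REGRESSION WITH UNEVEN DESIGNS AND THE LEBESGUE CONSTANTS OF DAUBECHIES WAVELETS

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet version of the Watson-Nadaraya estimator divides by a sum of weights that take both signs. Xiong and Milliken (1996) proved its uniform consistency for uniformly mixing data when the design densities lie between two constants $\gamma$ and $\Gamma$ and are equicontinuous. We ask how uneven the design may be if equicontinuity is dropped and their other conditions are kept. For a compactly supported $C^1$ scaling function, consistency persists for all such designs in $R^d$ exactly when $\Gamma/\gamma<(\Lambda^d+1)/(\Lambda^d-1)$, where $\Lambda$ is the Lebesgue constant of the wavelet projection. Our main result evaluates $\Lambda$, up to a bounded error, for every real Daubechies filter of large order $N$. For the usual extremal phase filters,

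$$\Lambda=\frac{2}{\pi^2}\ln N+\frac{\sqrt2\,a}{\pi^2}\sqrt{\ln N}+O(1),\qquad a=\int_{-\infty}^{\infty}\sqrt{1-\operatorname{erf}^2v}\,dv\approx2.28.$$

The first term is common to all Daubechies filters. The second is caused by the phase of the filter. It is largest for the usual filters, and another choice of roots removes it.

**Key Words:** Wavelet, Lebesgue Constant, Daubechies Filter, Mixing Conditions, Complete Convergence in Probability.

## 1 Introduction

A regression function $r(\mathbf x)=\mathbb E(y\mid\mathbf X=\mathbf x)$ is often estimated by a weighted average of the responses observed near $\mathbf x$. Watson (1964) and Nadaraya (1964) took the weights from a convolution kernel, and Györfi et al. (1989) developed the theory for time series. Antoniadis et al. (1994) took them from the projection kernel $E_m$ of a multiresolution analysis:

$$\hat r_n^m(\mathbf x)=\frac{\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i)y_i}{\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i)}.$$

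Xiong and Milliken (1996) showed that this estimator converges uniformly on compact sets when the data are uniformly mixing, and they computed it with an extremal phase Daubechies scaling function. They placed two requirements on the design densities: upper and lower bounds, and equicontinuity. With a nonnegative kernel, the lower bound alone keeps the mean of the denominator positive. A wavelet kernel has negative lobes, and an uneven design can put too many observations in them. How uneven may the design be, and how does the answer depend on the Daubechies filter?

The first question reduces, by an elementary argument, to the Lebesgue constant of the projection. The work lies in evaluating that constant. The classical model is Fejér's formula $4\pi^{-2}\ln n+O(1)$ for Fourier sums (Zygmund, 1959). Logarithmic growth was proved by Richards (1975) for cardinal spline interpolation, and by Deng, Hormann and Zhang (2013) for the norms of the Dubuc-Deslauriers subdivision masks. The latter result is the closest to ours, since those masks are the autocorrelations of the Daubechies filters. It does not involve the phase. Kateb and Lemarié-Rieusset (1995, 1997) and Shen and Strang (1996, 1998) found the asymptotic modulus, zeros and phase of the filters. Their picture of a transition band of width $N^{-1/2}$ guides our proof. We know of no earlier asymptotic formula for the Lebesgue constants of the Daubechies projections.

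Section 2 collects the definitions. The consistency threshold is proved in Section 3. The expansion of the Lebesgue constant is stated and proved in Section 4.

## 2 Lebesgue Constants and Daubechies Filters

Let $\varphi$ be a real, compactly supported $C^1$ scaling function with orthonormal integer translates and $\sum_k\varphi(x-k)=1$. Put

$$E(x,y)=\sum_{k\in Z}\varphi(x-k)\varphi(y-k),\qquad E_m(\mathbf x,\mathbf y)=\prod_{l=1}^d2^mE(2^mx_l,2^my_l).$$

Both kernels integrate to one in their second argument.

**Definition 2.1:** The Lebesgue function of $\varphi$ is $\Lambda(x)=\int|E(x,y)|\,dy$. It is continuous and has period one. Its maximum $\Lambda$ is the Lebesgue constant.

We always have $\Lambda>1$. Otherwise $E\ge0$. Since $\varphi(x)=\int E(x,y)\varphi(y)\,dy$ and $E(x,x)>0$, the set where $\varphi$ attains its maximum would then be both open and closed, which is impossible. Shim and Volkmer (1996) study the related Gibbs phenomenon.

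The following facts can be found in Daubechies (1988; 1992, Chapter 6). With $s=\sin^2(\omega/2)$, let

$$M(\omega)=(1-s)^NP(s)=b_N\int_\omega^\pi\sin^{2N-1}t\,dt,\qquad P(s)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}s^k. \tag{1}$$

Here $b_N=\sqrt{N/\pi}\,(1+O(1/N))$ is fixed by $M(0)=1$, and $M(\pi/2)=1/2$.

**Definition 2.2:** A Daubechies filter of order $N$ is a function $H(\omega)=2^{-1/2}\sum_{k=0}^{2N-1}c_ke^{-ik\omega}$ with real coefficients, $H(0)=1$ and $H(\omega)H(-\omega)=M(\omega)$.

Each such filter defines an orthonormal scaling function supported in $[0,2N-1]$ through

$$\hat\varphi(\xi)=\int\varphi(x)e^{-ix\xi}dx=\prod_{j\ge1}H(2^{-j}\xi).$$

This function is $C^1$ when $N$ is large. If $\omega_1,\dots,\omega_{2N-1}$ are the complex zeros of $H$ modulo $2\pi$, then

$$(\log H)''(\omega)=-\frac14\sum_j\csc^2\frac{\omega-\omega_j}{2}. \tag{2}$$

Of these zeros, $N$ equal $\pi$. The others are not real, and the numbers $\sin^2(\omega_j/2)$ belonging to them are the zeros of $P$.

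The *extremal phase* filter has all its nonreal zeros in the upper half plane. This is the filter tabulated by Xiong and Milliken for $N=4$ and $N=7$. All other filters are obtained from it by conjugating some of the groups $\{\omega_j,-\bar\omega_j\}$, each of which has one or two members.

**Definition 2.3:** The dispersion of a Daubechies filter is

$$\lambda=N^{-1}\operatorname{Im}(\log H)''(\pi/2).$$

Apart from the factor $-1/N$, it is the slope of the group delay at the frequency $\pi/2$.

## 3 Mixing Conditions and the Consistency Threshold

Let $(\mathbf X_i,y_i)$, $i\ge1$, be random vectors in $R^d\times R$ with a common regression function $r$. Let $G$ be a compact set with nonempty interior, and let $G_{\epsilon_0}$ be its $\epsilon_0$-neighborhood. Xiong and Milliken assume the following.

(1) The sequence is uniformly mixing, with coefficients $\phi_k\to0$.

(2) The function $r$ is bounded and uniformly continuous.

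(3) Each $\mathbf X_i$ has a density $h_i$, with $h_i\le\Gamma$ on $R^d$ and $h_i\ge\gamma>0$ on $G_{\epsilon_0}$.

(4) The family $\{h_i\}$ is uniformly equicontinuous on $G_{\epsilon_0}$.

(5) For some $\beta>2$, $\sup_i\mathbb E|y_i|^\beta<\infty$. The conditional variances of $y_i$ given $\mathbf X_i=\mathbf x$ are bounded uniformly in $i$ and $\mathbf x\in G_{\epsilon_0}$.

(6) As $n\to\infty$, $m\to\infty$ and $n^{1-\alpha}2^{-md}/(k_n\ln n)\to\infty$ for some $\alpha\in(4/(\beta+2),1)$. Here $k_n\le n$ is a nondecreasing sequence of positive integers with $n\phi_{k_n}/k_n$ bounded.

A sequence $Z_n$ converges completely to zero if $\sum_n\Pr(|Z_n|>\epsilon)<\infty$ for every $\epsilon>0$. Write $\hat r_n^m=f_n/g_n$, where $f_n$ and $g_n$ are the numerator and denominator divided by $n$. The next lemma is Lemma 4.6 of Xiong and Milliken (1996), with the remark following it and their Lemma 4.9. It does not use condition (4).

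**Lemma 3.1:** Under conditions (1), (2), (3), (5) and (6), both $\sup_G|f_n-\mathbb Ef_n|$ and $\sup_G|g_n-\mathbb Eg_n|$ converge completely to zero, and $\sup_G|\mathbb Ef_n-r\,\mathbb Eg_n|\to0$.

**Theorem 3.1:** Suppose that $\gamma\operatorname{vol}(G_{\epsilon_0})<1$, and put

$$T=\frac{\Lambda^d+1}{\Lambda^d-1}.$$

(a) If $\Gamma/\gamma<T$, then conditions (1), (2), (3), (5) and (6) imply that $\sup_G|\hat r_n^m-r|$ converges completely to zero.

(b) If $\Gamma/\gamma\ge T$, there are i.i.d. data satisfying conditions (1), (2), (3) and (5) with $r=0$, and points $\mathbf x_m\in G$, with the following property. Whenever $m\to\infty$ and $n2^{-md}\to\infty$, the estimate $\hat r_n^m(\mathbf x_m)$ converges in law to a standard Cauchy variable.

Proof: Let $L=\int|E_m(\mathbf x,\mathbf y)|\,d\mathbf y=\prod_l\Lambda(2^mx_l)$. The positive and negative parts of $E_m(\mathbf x,\cdot)$ have integrals $(L+1)/2$ and $(L-1)/2$.

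(a) For large $m$ and $\mathbf x\in G$, this kernel is supported in $G_{\epsilon_0}$. Since $L\le\Lambda^d$,

$$\mathbb Eg_n(\mathbf x)\ge\gamma\frac{\Lambda^d+1}{2}-\Gamma\frac{\Lambda^d-1}{2}\equiv2\delta>0.$$

Lemma 3.1 gives $\sum_n\Pr(\inf_Gg_n<\delta)<\infty$. It also shows that $\sup_G|f_n-rg_n|$ converges completely to zero. These two facts prove (a).

(b) Let $\Lambda(x^*)=\Lambda$, and let $\mathbf z$ be an interior point of $G$. Choose $\mathbf x_m\in2^{-m}((x^*,\dots,x^*)+Z^d)$ nearest to $\mathbf z+(1/m,0,\dots,0)$. For $m\ge m_1$, with $m_1$ large, the supports of the functions $E_m(\mathbf x_m,\cdot)$ are disjoint subsets of $G$.

Set $h=T\gamma$ wherever one of these functions is negative, and $h=\gamma$ on the rest of $G_{\epsilon_0}$. For large $m_1$ this uses mass less than one. Spread the remaining mass outside $G_{\epsilon_0}$ at a height at most $\Gamma$. Let the $\mathbf X_i$ be i.i.d. with density $h$, and let the $y_i$ be i.i.d. standard normal and independent of them.

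The variables $w_i=2^{-md}E_m(\mathbf x_m,\mathbf X_i)$ are uniformly bounded. They have mean zero by the definition of $T$, and their variance $\sigma_m^2$ is of order $2^{-md}$. By Lyapunov's theorem, $(\sum w_iy_i,\sum w_i)/(\sigma_m\sqrt n)$ converges in law to a pair of independent standard normal variables. The ratio of the two coordinates is $\hat r_n^m(\mathbf x_m)$, which proves (b).

## 4 Lebesgue Constants of the Daubechies Projections

Throughout this section $N$ is large. The letters $C$, $c>0$ and $q\in(0,1)$ denote absolute constants that may change between occurrences. All $O$ terms are uniform in $x$ and in the choice of filter. The constant $a$ is the integral displayed in the abstract.

**Theorem 4.1:** For every Daubechies filter of order $N$ and every $x$,

$$\Lambda(x)=\frac2{\pi^2}\ln N+\frac{2a}{\pi^{3/2}}\sqrt{|\lambda|}+O(1).$$

**Theorem 4.2:** For every Daubechies filter of order $N$ there is a $\theta\in[0,1]$ such that

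$$\Lambda=\frac2{\pi^2}\ln N+\theta\,\frac{\sqrt2\,a}{\pi^2}\sqrt{\ln N}+O(1). \tag{3}$$

The extremal phase filter satisfies (3) with $\theta=1$. For each prescribed $\theta\in[0,1]$, some filter of order $N$ satisfies (3).

**Corollary 4.1:** For fixed $d$ and $\theta$ as in (3), the threshold in Theorem 3.1 is

$$T=1+2\left(\frac{\pi^2}{2\ln N}\right)^{d}\left(1-\frac{\theta ad}{\sqrt{2\ln N}}+O_d\Big(\frac1{\ln N}\Big)\right).$$

The proofs require five lemmas. We use the norm $\|f\|_A=(2\pi)^{-1}\|\hat f\|_1$, which is unchanged by dilations, and Carlson's inequality

$$\|f\|_A\le C\|f\|_2^{1/2}\|f'\|_2^{1/2}. \tag{4}$$

The first lemma is a version, uniform in $N$, of the decay estimates in Daubechies (1992, Section 7.1).

**Lemma 4.1:** We have

$$\begin{aligned}
|H(\pi/2+u)|&\le\cos^Nu &&\text{for }0\le u\le\pi/2,\\
|\hat\varphi(\xi)|&\le Cq^N|\xi|^{-3} &&\text{for }|\xi|\ge5\pi/4,\\
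|\hat\varphi(\xi)|^2&=1-O(q^N) &&\text{for }|\xi|\le3\pi/4.
\end{aligned}$$

Proof: The polynomial $P$ has positive coefficients and $P(1/2)=2^{N-1}$. Hence $P(s)\le(4s)^N$ for $s\ge1/2$, so that $M(\omega)\le\sin^{2N}\omega$ when $\cos\omega\le0$. This is the first assertion.

Let $w(\omega)=1$ if $\cos\omega\ge0$, and $w(\omega)=|\sin\omega|$ otherwise. Then $|\hat\varphi|\le W^N$, where $W(\xi)=\prod_{j\ge1}w(2^{-j}\xi)$ is continuous and independent of $N$. For $|\xi|>\pi$, choose $J\ge1$ with $2^{-J}|\xi|\in(\pi/2,\pi]$. The $J$-th factor shows that $W(\xi)<1$.

Write $w(\omega)=|\cos(\omega/2)|\,\sigma(\omega)$. The continuous periodic function $\sigma$ is at most $2$, with equality only at odd multiples of $\pi$, and $\sigma(0)=1$. Thus $\sigma(\omega)\sigma(2\omega)\le4\rho_0$ for some $\rho_0<1$. Since

$$\prod_{j=1}^J|\cos(2^{-j-1}\xi)|=\frac{|\sin(\xi/2)|}{2^J|\sin(2^{-J-1}\xi)|}\le\sqrt2\,2^{-J},$$

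we obtain $W(\xi)\le C\rho_0^{J/2}\le C|\xi|^{-c}$. In particular, the supremum of $W$ over $|\xi|\ge5\pi/4$ is less than one. The second assertion follows for large $N$. The third follows from the second and the identity $\sum_l|\hat\varphi(\xi+2\pi l)|^2=1$.

Define

$$F(u)=\hat\varphi(\pi+2u)\,\hat\varphi(\pi-2u).$$

Lemma 4.1 and the inequality $|\hat\varphi|\le1$ give

$$|F(u)|\le e^{-Nu^2/2}\quad(|u|\le\pi/2),\qquad|F(u)|\le Cq^N|u|^{-3}\quad(|u|\ge1/2). \tag{5}$$

**Lemma 4.2:** We have

$$\Lambda(x)=\frac2{\pi^2}\ln N+\frac4\pi\|F\|_A+O(1).$$

Proof: The periodic function $x\mapsto E(x,x+t)$ has Fourier coefficients

$$k_l(t)=\int\varphi(y)\varphi(y+t)e^{-2\pi ily}dy.$$

They vanish for $|t|\ge2N$, and $\hat k_l(\xi)=\hat\varphi(\xi)\hat\varphi(2\pi l-\xi)$. If $|l|\ge2$, one of the last two arguments has modulus at least $2\pi$. By Lemma 4.1,

$$\sum_{|l|\ge2}\|\hat k_l\|_1\le2\int_{|\xi|\ge2\pi}|\hat\varphi(\xi)|\sum_l|\hat\varphi(2\pi l-\xi)|\,d\xi\le Cq^N.$$

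Consequently,

$$E(x,x+t)=k_0(t)+2\operatorname{Re}\big(e^{i\pi(2x+t)}\kappa(t)\big)+O(q^N),\qquad\kappa(t)=\frac1\pi\int F(u)e^{2iut}du. \tag{6}$$

The error is negligible after integration over $|t|\le2N$. The function $\kappa$ vanishes outside this interval, and $\|\kappa\|_1=\|F\|_A$.

Consider $k_0$ first. By Lemma 4.1, $\hat k_0(\xi)=M(\xi/2)|\hat\varphi(\xi/2)|^2$ differs from $M(\xi/2)1_{\{|\xi|\le2\pi\}}$ by $O(q^N)$ in $L^1$. Fourier inversion, integration by parts and (1) give

$$k_0(t)=\frac{\sin\pi t}{\pi t}\chi(t)+O(q^N),\qquad\chi(t)=b_N\int_{-\pi/2}^{\pi/2}\cos^{2N-1}u\,\cos(2ut)\,du.$$

The probability density $b_N\cos^{2N-1}u$ has variance $O(1/N)$ and total variation $2b_N$. Hence $|1-\chi(t)|\le Ct^2/N$ and $|\chi(t)|\le C\sqrt N/|t|$. It follows that

$$\int_{|t|\le\sqrt N}|k_0|=\frac2{\pi^2}\ln N+O(1),\qquad\int_{|t|>\sqrt N}|k_0|=O(1).$$

By (5), $\|\kappa\|_\infty\le CN^{-1/2}$, so the integral of $|\kappa|$ over $|t|\le\sqrt N$ is $O(1)$. Thus the two terms in (6) overlap only by a bounded amount:

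$$\Lambda(x)=\frac2{\pi^2}\ln N+\int\big|2\operatorname{Re}\big(e^{i\pi(2x+t)}\kappa(t)\big)\big|\,dt+O(1).$$

On each unit interval, replace $\kappa$ by its value at the left endpoint. The mean of $|\cos|$ is $2/\pi$, so the last integral equals $(4/\pi)\|\kappa\|_1+O(\|\kappa'\|_1)$. Finally, the Cauchy-Schwarz inequality, Plancherel's theorem and (5) give

$$\|\kappa'\|_1\le C\sqrt N\,\|uF(u)\|_2\le CN^{-1/4}.$$

This proves the lemma.

From now on we write $v=\sqrt N\,u$.

**Lemma 4.3:** For real $|u|\le1$:

(a) $M(\pi/2+u)\ge c\,(1+|v|)^{-1}\cos^{2N}u$, and $M$ has no complex zero within distance $cN^{-1/2}(1+|v|)^{-1}$ of $\pi/2+u$;

(b) $|(\log H)'''(\pi/2+u)|\le CN^{3/2}(1+|v|)^5$.

Moreover,

(c) $|(\log H)''(\omega)|\le CN$ for real $|\omega|\le\pi/3$.

Proof: (a) Put $\rho=N^{-1/2}(1+|v|)^{-1}$. For complex $|z|\le\rho$,

$$\frac{\cos(u+z)}{\cos u}=\cos z-\tan u\,\sin z=1+O(1/N).$$

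By (1), $|M'(\pi/2+u+z)|$ therefore lies between two constant multiples of $b_N\cos^{2N-1}u$. Integrating $-M'$ over $[\pi/2+u,\pi/2+u+\rho]$ and using $M\ge0$ on the real line gives

$$M(\pi/2+u)\ge c\rho\,b_N\cos^{2N-1}u.$$

This is the lower bound. Together with the upper bound on $|M'|$, it excludes zeros from a disc of radius $c\rho$.

(b) For complex $\zeta$ we have $|\cos\zeta|\le e^{|\zeta|^2/2}$, and hence

$$|M(\pi/2+\zeta)|\le\tfrac12+b_N|\zeta|e^{N|\zeta|^2}.$$

Since $M(\pi/2)=1/2$, Jensen's formula shows that $M$ has at most $CNp^2$ zeros within distance $p$ of $\pi/2$, for every $p\ge N^{-1/2}$.

Write $\omega_j=\pi/2+\zeta_j$ with $|\operatorname{Re}\zeta_j|\le\pi$. Differentiating (2) gives

$$|(\log H)'''(\pi/2+u)|\le C\sum_j|u-\zeta_j|^{-3}.$$

Let $p_0=2(1+|v|)N^{-1/2}$. At most $C(1+|v|)^2$ terms have $|\zeta_j|\le p_0$, and each is at most $C\rho^{-3}$ by (a). The remaining terms have $|u-\zeta_j|\ge|\zeta_j|/2$. Summed over dyadic annuli, they contribute at most $CN/p_0\le CN^{3/2}$. This proves (b).

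(c) On a fixed convex complex neighborhood of $[-\pi/3,\pi/3]$ we have $|\sin\omega|\le0.9$. There $M=1+o(1)$ by (1), so $H$ has no zeros in this neighborhood. Each of the $2N-1$ terms in (2) is therefore bounded, and the lemma is proved.

**Lemma 4.4:** The dispersion $\lambda_0$ of the extremal phase filter is

$$\lambda_0=-\frac{\ln N}{2\pi}+O(1).$$

Every Daubechies filter of order $N$ has $|\lambda|\le|\lambda_0|$. Every number in $[-|\lambda_0|,|\lambda_0|]$ is within $O(1)$ of the dispersion of some such filter.

Proof: The extremal phase filter is $((1+e^{-i\omega})/2)^NQ(e^{-i\omega})$, where the polynomial $Q$ has no zeros in the closed unit disc. The first factor has linear phase. The phase of the second is minus the conjugate function of

$$\ell(\omega)=\ln|Q(e^{-i\omega})|=\tfrac12\ln P(\sin^2(\omega/2)).$$

Conjugation commutes with differentiation, so

$$2\pi N\lambda_0=\int_0^\pi\big[\ell''(\pi/2+u)-\ell''(\pi/2-u)\big]\cot\frac u2\,du.$$

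Put $D(u)=\ell(\pi/2+u)-\ell(\pi/2-u)-N\sin u$. Since $\int_0^\pi\sin u\cot(u/2)\,du=\pi$,

$$2\pi N\lambda_0=\int_0^\pi D''(u)\cot\frac u2\,du+O(N). \tag{7}$$

For $0\le u\le1$, formula (1) gives

$$D(u)=\frac12\ln\frac{M(\pi/2+u)}{M(\pi/2-u)}+N\left(\frac12\ln\frac{1+\sin u}{1-\sin u}-\sin u\right). \tag{8}$$

Let $u_0=N^{-1/2}$. Since $\ell=\ln|H|-N\ln\cos(\omega/2)$ near $\pi/2$, Lemma 4.3(b) gives $D''(u)=O(N^{3/2}u)$ on $[0,u_0]$. This interval contributes $O(N)$ to (7).

On $[u_0,\pi]$ we integrate by parts twice. The boundary terms at $\pi$ vanish, because $D(\pi)=0$ and $\cot(\pi/2)=0$. By (8) and Lemma 4.3(a), $D(u_0)=O(1)$ and $D'(u_0)=O(\sqrt N)$, so the boundary terms at $u_0$ are $O(N)$. Also $D=O(N)$ on $[1,\pi]$, because $1\le P\le4^N$ on $[0,1]$.

On $[u_0,1]$ we have $1/2\le M(\pi/2-u)\le1$. Lemmas 4.1 and 4.3(a) then turn (8) into

$$D(u)=-\tfrac12Nu^2+O(Nu^3+\sqrt N\,u).$$

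The second derivative of $\cot(u/2)$ is $4u^{-3}+O(u^{-1})$. Therefore

$$2\pi N\lambda_0=-2N\int_{u_0}^1\frac{du}u+O(N)=-N\ln N+O(N).$$

For a general filter, (2) gives

$$\lambda=-\sum_j\frac{\cos(\operatorname{Re}\omega_j)\,\sinh(\operatorname{Im}\omega_j)}{2N\,|1-\sin\omega_j|^2}. \tag{9}$$

The coefficients of $P(s/2)$ are positive and nondecreasing. By the Eneström-Kakeya theorem, the zeros of $P$ lie in $|s|\le1/2$, as Shen and Strang (1996) observed. Thus every nonreal zero of $H$ has $\operatorname{Re}\cos\omega_j\ge0$, that is, $\cos(\operatorname{Re}\omega_j)\ge0$.

All nonzero terms of (9) therefore have the same sign for the extremal phase filter. Conjugating a zero changes only the sign of its term, so $|\lambda|\le|\lambda_0|$ for every filter. By (2) and Lemma 4.3(a) with $u=0$, each term is $O(1)$. Conjugating the groups of zeros one at a time thus moves $\lambda$ from $\lambda_0$ to $-\lambda_0$ in bounded steps. This proves the lemma.

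**Lemma 4.5:** We have

$$\|F\|_A=\frac a2\sqrt{\frac{|\lambda|}{\pi}}+O(1).$$

Proof: Fix a smooth function $0\le\tau\le1$ that equals one for $|u|\le0.4$ and zero for $|u|\ge1/2$. By (5), $\|(1-\tau)F\|_2\le Cq^N$. Since $\kappa$ vanishes for $|t|\ge2N$, we have $\|F'\|_2\le4N\|F\|_2\le CN$. Inequality (4) gives $\|(1-\tau)F\|_A=o(1)$. Define $B$ by

$$(\tau F)(v/\sqrt N)=e^{i\lambda v^2}B(v).$$

It remains to evaluate $\|e^{i\lambda v^2}B\|_A$.

We first bound $B$ and $B'$. For $|u|\le1/2$,

$$F(u)=H(\pi/2+u)\,H(\pi/2-u)\,\hat\varphi(\pi/2+u)\,\hat\varphi(\pi/2-u), \tag{10}$$

and no factor vanishes. Hence

$$\frac{F'(u)}{F(u)}=\int_{-u}^u\big[(\log H)''+(\log\hat\varphi)''\big](\pi/2+z)\,dz.$$

Lemma 4.3(c) shows that, for $|\xi|\le2\pi/3$,

$$(\log\hat\varphi)''(\xi)=\sum_{j\ge1}4^{-j}(\log H)''(2^{-j}\xi)=O(N).$$

By (1) and Definition 2.3, $(\log H)''(\pi/2)=-2b_N^2+iN\lambda$. Lemma 4.3(b) now yields

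$$F'(u)/F(u)=2iN\lambda u+O\big(\sqrt N(1+|v|)^7\big).$$

The first term is exactly the logarithmic derivative of $e^{i\lambda v^2}$ with respect to $u$. Together with (5), this gives

$$|B(v)|+|B'(v)|\le C(1+|v|)^7e^{-v^2/2}. \tag{11}$$

Next we find $\|B\|_1$. For $|v|\le\ln N$, formula (1) gives

$$M(\pi/2\pm u)=\tfrac12(1\mp\operatorname{erf}v)+O(1/N).$$

By (10) and Lemma 4.1, $|B(v)|=\frac12\sqrt{1-\operatorname{erf}^2v}+O(N^{-1/2})$ in this range. Both functions have Gaussian tails, so

$$\|B\|_1=a/2+O(N^{-1/2}\ln N). \tag{12}$$

If $|\lambda|\le1$, then (4) and (11) give $\|e^{i\lambda v^2}B\|_A=O(1)$, as required.

Suppose that $|\lambda|>1$, and define $B^*$ by $\widehat{B^*}(\eta)=e^{-i\eta^2/(4\lambda)}\hat B(\eta)$. Completing the square and using Fresnel's integral, we obtain

$$\left|\int e^{i\lambda v^2-i\xi v}B(v)\,dv\right|=\sqrt{\frac{\pi}{|\lambda|}}\,\left|B^*\Big(\frac{\xi}{2\lambda}\Big)\right|. \tag{13}$$

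Hence $\|e^{i\lambda v^2}B\|_A=\sqrt{|\lambda|/\pi}\,\|B^*\|_1$.

The function $e^{-i\eta^2/(4\lambda)}-1$ and its derivative are both bounded in modulus by $|\eta|\,|\lambda|^{-1/2}$. Apply (4) to the Fourier transform of $B^*-B$. By Plancherel's theorem and (11),

$$\|B^*-B\|_1\le C|\lambda|^{-1/2}\big(\|B'\|_2+\|(vB)'\|_2\big)\le C|\lambda|^{-1/2}. \tag{14}$$

Since $|\lambda|=O(\ln N)$ by Lemma 4.4, equations (12) and (14) complete the proof.

**Proof of Theorems 4.1 and 4.2**

Substituting Lemma 4.5 into Lemma 4.2 proves Theorem 4.1. By Lemma 4.4, every filter has

$$\sqrt{|\lambda|}=\theta\sqrt{\frac{\ln N}{2\pi}}+O(1)$$

for some $\theta\in[0,1]$. The same lemma shows that $\theta=1$ serves for the extremal phase filter and that every $\theta\in[0,1]$ is attained. Theorem 4.2 now follows from Theorem 4.1. Corollary 4.1 follows by inserting (3) into $T=1+2/(\Lambda^d-1)$.

Remark: The proof also locates the two terms. The logarithm comes from the convolution part $k_0$ of the kernel, at distances $|t|\le\sqrt N$ from the peak. By (13) and (14), the square root comes from an oscillation with envelope approximately proportional to $|B(-t/(\lambda\sqrt N))|$. For the extremal phase filter, this oscillation is spread over distances of order $\sqrt N\ln N$.

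## 5 Conclusions

For a compactly supported $C^1$ scaling function, the equicontinuity condition of Xiong and Milliken can be dropped exactly when the density bounds satisfy $\Gamma/\gamma<T$. The threshold $T$ is always finite, and it approaches one exponentially fast as the dimension grows. For Daubechies wavelets it also approaches one as the order grows, so added smoothness eventually costs tolerance of an uneven design.

The leading part of this cost is fixed by the modulus of the filter. The next part is fixed by a single number, the slope of the group delay at $\pi/2$. Up to a bounded error in $\Lambda$, the commonly tabulated filters are the worst in their family. Choosing the roots so that the terms of (9) nearly cancel removes the $\sqrt{\ln N}$ term without changing the support, the number of vanishing moments or $|\hat\varphi|$.

The expansions are asymptotic. We have not evaluated their bounded remainders, so they do not give numerical thresholds for particular functions such as $\varphi_4$ and $\varphi_7$.
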